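\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ell}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ReLU}{ReLU}

\title{The Exponential Cost of Missing Attention Heads\\ in Transformer Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single-layer transformer with $D$ heads can efficiently retrieve $D$ extrema from a sequence of length $T$. With $h<D$ heads of dimension $n$, the known lower bound on the number of parameters needed for accuracy $\epsilon$ is a power of $1/\epsilon$, of degree proportional to $T/(nh)$. We show that the true cost is exponential in $1/\epsilon$, in the same bounded-weight model and throughout the range in which that bound is nontrivial. For long sequences and small $\epsilon$ we prove matching upper and lower bounds: if $nh\ge D$, the optimal parameter count is
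\[
T^{\Theta\left(\frac{D(D-h)}{nh\,\epsilon}\right)} .
\]
The cost of missing heads is therefore exponential in the inverse accuracy, but only polynomial in the length. For scalar tokens and retrieval over all positions, we also locate the embedding dimension at which the polynomial rate returns, up to an additive $3D$. The lower bounds are topological. They use the continuity of the token encoder, and they are false without it.
\end{abstract}

\section{Introduction}

The transformer \citep{vaswani} divides each attention layer into heads, and it is natural to ask what a model loses when it has too few of them. \citet{yu} made this question quantitative with their generalized $D$-retrieval tasks. The target in such a task is a smooth function of $D$ minima, each taken over a constant fraction of the $T$ input positions. They showed that $D$ heads reach accuracy $\epsilon$ with polynomially many parameters. For $h<D$ heads of dimension $n$ and bounded weights, they proved that the parameter count is
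\begin{equation}\label{eq:old}
\Omega(\epsilon^{-k}),\qquad k=\frac{T/4-h-D+1}{(n+1)h+1}-1 .
\end{equation}
For a fixed task and architecture, \eqref{eq:old} is still polynomial in $1/\epsilon$. It leaves open whether a missing head only worsens an algebraic rate or destroys it. It also comes without a matching construction in the same model.

In this work we show that the algebraic rate is destroyed, and we determine what replaces it. The proof of \eqref{eq:old} counts sequences on a grid. No argument confined to a grid can give a superpolynomial bound, because a quantizing encoder can store the whole sequence in the digits of a few coordinates. A neural encoder, however, is continuous, so it must also assign values between the grid points. Once the tokens outnumber the pooled coordinates, these intermediate values fill a solid region of the representation space. A token that improves the current minimum has to leave that region. As a result, a suitable volume grows geometrically as the minimum decreases through $\Theta(1/\epsilon)$ levels, and the feed-forward block has to resolve exponentially small differences.

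\paragraph{Contributions.}
We prove three things about this model.

First, whenever the exponent $k$ in \eqref{eq:old} is positive, the parameter count is at least $\exp(\Omega(1/\epsilon))$.

Second, for long sequences we strengthen this to $T^{\Omega(D(D-h)/(nh\epsilon))}$, which quantifies the effect of each missing head.

Third, for $nh\ge D$ we give a construction with a two-layer, bounded-weight feed-forward block that matches the second bound in its dependence on all of $\epsilon,T,n,h$ and $D$.

\section{Related Work}

Universal approximation by transformers is due to \citet{yun}. The work closest to ours is \citet{yu}. We use their model and target class, and two devices from their proof: fixing a token of maximal weight for each head, and giving different positions disjoint ranges of values. \citet{infoflow} prove bounds of the form $\epsilon^{-\Theta(T/(nh))}$ for further targets. Their InfoFlow framework assigns a cost polynomial in $1/\epsilon$ to aggregating a whole sequence in one head. Theorem~\ref{thm:main} shows that this cost is not attainable for long retrieval tasks under Assumption~\ref{as:model}.

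\citet{hsuxu} study a single head from which linear classifiers recover the minimum and maximum of $T$ integers in $[K]$. They show that dimension times precision is $\Omega(\min\{\sqrt K,T\})$, by a volume-growth argument modelled on the barycentric spanners of \citet{ak}. Our proofs also track a growing volume. In their setting the growth comes from linearity of the readout, and the bound saturates at $T$. We allow nonlinear readouts, several heads and position-dependent encoders, and our bound does not saturate. Head-count separations for discrete tasks with linear or polynomial readouts appear in \citet{tesfaye}, \citet{rst} and \citet{hsuxu}.

For sum pooling, \citet{wag19} show that representing the maximum exactly with continuous maps needs latent dimension $T$. \citet{wag22} note that one dimension suffices to approximate it, by log-sum-exp, and exhibit other functions that cannot be approximated below dimension $T$. \citet{syed} give further dimension bounds for universality. These results concern whether approximation is possible. Ours concern its cost, and our construction is a multi-scale form of log-sum-exp.

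Our geometric lemmas draw on $D$-optimal designs \citep{kw}, the mixed discriminant inequality of \citet{gurvits}, the Shapley--Folkman lemma \citep{starr} and coherent sections of polytope projections \citep{bs}. \citet{bjj} showed that the $N$-fold sum of a non-flat continuum in $\R^N$ has interior. We need quantitative statements of this kind for sums of different curves.

\section{Preliminaries}

\paragraph{Input and Output}
An input is a sequence $X=(x(1),\dots,x(T))$ of tokens in $[0,1]^d$, with $T\ge2$. The output is a real number. We write $[T]=\{1,\dots,T\}$, and $\|\cdot\|$ is the Euclidean norm.

\paragraph{Transformer Hypothesis Class}
We follow \citet{yu}. There are $h$ heads of dimension $n$, and $E=nh$. An encoder $P:[0,1]^d\times[T]\to\R^E$ embeds each token together with its position. Given a classification token $\hat c_0\in\R^E$, an arbitrary inverse temperature $\beta>0$ and matrices $W_{Q,l},W_{K,l},W_{V,l}\in\R^{n\times E}$, head $l$ has weights and values
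\[
\lambda_l(x,t)=\exp\bigl(\beta\,(W_{Q,l}\hat c_0)^\top W_{K,l}P(x,t)\bigr),\qquad v_l(x,t)=W_{V,l}P(x,t).
\]
With $W_O\in\R^{E\times E}$ and a feed-forward block $\hat F:\R^E\to\R$, the model is
\[
\hat H(X)=\hat F\bigl(\hat c_0+W_O\operatorname{Concat}_{l=1}^hA_l(X)\bigr),\qquad
A_l(X)=\frac{\sum_t\lambda_l(x(t),t)\,v_l(x(t),t)}{\sum_t\lambda_l(x(t),t)} .
\]
Its parameter count $M$ is the number of weights and biases in $P$ and $\hat F$.

\begin{assumption}[Model constraints]\label{as:model}
(1.1) $P$ is a feed-forward network with continuous activations, and $\|P(x,t)\|\le1$.
(1.2) $\hat F$ has two layers and a $1$-Lipschitz activation.
(1.3) The weights of $\hat F$ and the entries of $W_{Q,l},W_{K,l},W_{V,l},W_O$ lie in $[-1,1]$.
\end{assumption}

The encoder of \citet{yu} is also a feed-forward network. We make its continuity explicit because our proofs use it and theirs does not.

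\paragraph{Approximation Problem}
\begin{definition}
A model $\hat H$ \emph{$\epsilon$-approximates} $H$ if $\sup_X|\hat H(X)-H(X)|<\epsilon$. We write $M^*(\epsilon)$ for the least parameter count of such a model with $h$ heads of dimension $n$ satisfying Assumption~\ref{as:model}, and set $M^*(\epsilon)=\infty$ if there is none.
\end{definition}

\section{Generalized $D$-Retrieval Tasks}

\paragraph{Target functions.}
Take $C^2$ functions $f_1,\dots,f_D:[0,1]^d\to[0,1]$, a $C^1$ function $F_0:[0,1]^D\to\R$, and sets $S_i\subseteq[T]$ with $|S_i|\ge T/4$. The associated task is
\[
H(X)=F_0\bigl(\bar z_1(X),\dots,\bar z_D(X)\bigr),\qquad \bar z_i(X)=\min_{t\in S_i}f_i(x(t)).
\]

\begin{assumption}[Target constraints]\label{as:target}
(2.1) Each $f_i$ has a unique minimizer $x^{(i)}$, and these points are distinct.
(2.2) With $z_i=f_i(x^{(i)})$, no partial derivative of $F_0$ vanishes at $(z_1,\dots,z_D)$.
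\end{assumption}

These are the conditions of \citet{yu}, without their requirement of positive definite Hessians. Let $D\ge2$. By compactness we can fix $\rho,\mu,L>0$, independent of $T$, such that:
\begin{itemize}
\item the \emph{basins} $B_i=\{x:f_i(x)\le z_i+\rho\}$ are pairwise disjoint;
\item $|\partial_iF_0|\ge\mu$ on the box $\prod_{i'}[z_{i'},z_{i'}+\rho]$, and $|\partial_iF_0|\le L$ on $[0,1]^D$, for every $i$.
\end{itemize}

\begin{remark}
The basic example $\max_tx(t)+\min_tx(t)$ has $d=1$, $D=2$, $\rho=1/3$ and $\mu=L=1$. The constants need not deteriorate with $D$. For $d=D$, $f_i(x)=1-x_i\prod_{i'\ne i}(1-x_{i'})$ and $F_0(z)=\sum_iz_i$, one can take $\rho=1/2$ and $\mu=L=1$.
\end{remark}

\section{Approximation Rate with Too Few Heads}

We now state the main result. Below, $c$ and $C$ are positive absolute constants, and $C_H$ depends only on $d,D,f_1,\dots,f_D$ and $F_0$.

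\begin{theorem}[Approximation rates with $h<D$ heads]\label{thm:main}
Let $H$ satisfy Assumption~\ref{as:target}, let $1\le h<D$, and let $0<\epsilon\le\min\{1,\rho\mu/3\}$. Put
\[
N=(n+1)h,\qquad T_0=\min_i|S_i|-h-D+1,\qquad \kappa=\frac{D(D-h)}{nh}\cdot\frac{\log T}{\epsilon}.
\]
\begin{enumerate}[label=(\arabic*)]
\item \textbf{Exponential lower bound.} If $T_0>N$, then
\[
\log M^*(\epsilon)\ge c_N\frac{\rho\mu}{\epsilon}-C\log\frac T\epsilon ,
\]
where $c_N>0$ depends only on $N$. If $T_0\ge2N$, one may take $c_N=c/N^4$.
\item \textbf{Sharp lower bound for long sequences.} If $T\ge(12DN)^2$, then
\[
\log M^*(\epsilon)\ge c\,\rho\mu\,\kappa-C\log\frac T\epsilon .
\]
\item \textbf{Matching upper bound.} If $nh\ge D$, then
\[
\log M^*(\epsilon)\le CL\kappa+C_H\log\frac{Tnh}\epsilon .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
(1) If $k>0$ in \eqref{eq:old}, then $T_0>N$. So part (1) applies whenever \eqref{eq:old} is nontrivial.\\
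(2) The lower bounds use only that $P$ is continuous and bounded, that the attention matrices are bounded, and that $\hat F$ is $M$-Lipschitz. They hold for encoders of any size. If $\hat F$ has $\ell$ layers with weights in $[-1,1]$, it is $M^{\ell/2}$-Lipschitz, and the bounds on $\log M^*$ are divided by $\ell/2$.\\
(3) The proofs are in Appendix~\ref{app}.
\end{remark}

\begin{corollary}[Optimal rate]\label{cor}
Let $H$ satisfy Assumption~\ref{as:target}, and let $h<D\le nh$.
If $T_0>N$, then $M^*(\epsilon)=\exp(\Theta(1/\epsilon))$ as $\epsilon\to0$ with $T$ fixed.
Moreover, there is $\epsilon_0>0$, independent of $T$, such that
\[
c\,\rho\mu\,\kappa\le\log M^*(\epsilon)\le CL\kappa\qquad\text{for all }\epsilon<\epsilon_0\text{ and }T\ge(12DN)^2 .
\]
\end{corollary}

The next statement shows that neither the restriction on the dimension nor the continuity of the encoder can be dropped. Its first part is the memorization construction of \citet{yu}, with a two-layer block in place of their five-layer one.

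\begin{proposition}[Polynomial regimes]\label{prop}
Fix $H$, $T$, $n$ and $h$, and let $\epsilon\to0$.
(a) If $nh\ge Td$, then $M^*(\epsilon)\le\epsilon^{-O(1)}$.
(b) If $nh\ge D$ and $P$ may be any function with $\|P\|\le1$, then a block $\hat F$ with $\epsilon^{-O(1)}$ parameters suffices.
\end{proposition}

In particular, let $d=1$ and $S_i=[T]$. The cost is then exponential in $1/\epsilon$ for $nh\le T-2h-D$, and polynomial for $nh\ge T$. For one head and the target $\max_tx(t)+\min_tx(t)$, it is exponential for $n\le T-4$ and polynomial for $n\ge T$. We now describe the mechanism behind each part of the theorem.

\paragraph{Case (1): more tokens than pooled coordinates.}
Since $h<D$, some basin contains no head's token of maximal weight. On that basin, the attention layer is a Lipschitz function of a sum of $N$-dimensional vectors. As the token at one position descends through the basin, its vector traces a curve. We truncate these curves so that they fit in a common ellipsoid and $N$ of them sweep out a definite fraction of its volume. If another curve stayed near the ellipsoid for many further levels, it would produce more disjoint translates of the swept set than can fit. So some curve escapes, and a volume attached to it grows by a constant factor. This repeats $\Omega(1/\epsilon)$ times.

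\paragraph{Case (2): long sequences.}
With many curves, the sum covers an entire dilate of the ellipsoid, and a single level forces growth by a power of $T$. The dependence on $h$ comes from a dichotomy. A head that strongly prefers one basin cannot see the others, while a head without such a preference acts as a pooling layer. If $j$ heads pool, they must serve at least $D-h+j$ features. Errors in different features can be aligned, so each of these features needs accuracy of order $\epsilon/(D-h+j)$. The exponent is thus proportional to $(D-h+j)^2/(nj)$, whose minimum over $j\in[h]$ has order $D(D-h)/(nh)$.

\paragraph{Case (3): the construction.}
We let $j=\min\{h,D-h\}$ heads attend uniformly, and give each other head one feature. The range of each remaining feature is cut into bands, with one coordinate per band holding a truncated sum of exponentials. The dynamic range of one coordinate then depends only on the length of its band. The block $\hat F$ can be kept shallow because a product of exponentials of linear forms is again a function of one linear form.

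\section{Conclusion}

For single-layer transformers with bounded weights, removing one head from a retrieval task can turn a polynomial approximation rate into an exponential one. On long sequences the logarithm of the optimal size has order $D(D-h)\log T/(nh\epsilon)$. A larger head dimension divides this quantity, but does not restore a polynomial rate until the embedding dimension is comparable to $T$.

\paragraph{Limitations.}
For $T_0>N$ and $T<(12DN)^2$, our bounds match in $\epsilon$ but not in the other parameters. For $nh<D$ we give no upper bound. The lower bounds concern uniform error and bounded weights, and say nothing about average error. We have not optimized the constants, and the results are asymptotic in nature.

\appendix
\section{Proofs of Main Results}\label{app}

\subsection{Proof of Theorem~\ref{thm:main}\,(1)}

\paragraph{Proof Sketch.}
Lemma~\ref{lem:reduce} reduces attention to sum pooling. Lemma~\ref{lem:grow} shows that a potential grows when a curve leaves an ellipsoid. Lemmas~\ref{lem:balance} and~\ref{lem:volume} produce an ellipsoid that some curve must leave. The first three lemmas are used again for part (2).

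\paragraph{Notation.}
In both lower bounds, fix a model with $M$ parameters that $\epsilon$-approximates $H$, and put
\[
\alpha=\frac{\epsilon}{E^3M},\qquad \delta=\frac{\alpha^2}{24hT},\qquad \zeta=\frac\delta T .
\]
The hypotheses of parts (1) and (2) each give $2h\le N\le T$ and $E\le T$. Hence
\begin{equation}\label{eq:zeta}
\log(1+\zeta^{-2})\le4\log M+C\log(T/\epsilon).
\end{equation}
The basins are at least two disjoint nonempty closed subsets of a connected cube, so we can fix a token $x^\circ$ outside all of them. Write $B_I=\bigcup_{i\in I}B_i$.

\begin{lemma}[Reduction to pooling]\label{lem:reduce}
There are $j\in[h]$, a set $I\subseteq[D]$, a set of \emph{reserved} positions each carrying a prescribed token outside $B_I$, and continuous maps $\phi_t:B_I\to\R^{(n+1)j}$ with $\|\phi_t\|\le1/2$ for unreserved $t$, with the following property. Suppose $X$ and $X'$ carry the prescribed tokens and differ only at positions where both tokens lie in $B_I$. Then
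\[
\Bigl\|\sum_{t:\,x(t)\ne x'(t)}\bigl(\phi_t(x(t))-\phi_t(x'(t))\bigr)\Bigr\|\le\delta
\quad\Longrightarrow\quad|H(X)-H(X')|<3\epsilon .
\]
One can arrange either of the following:
\begin{enumerate}[label=(\alph*)]
\item $j=h$, $|I|=1$, and $h$ positions are reserved;
\item $|I|\ge(D-h+j)/3$, and $2h$ positions are reserved.
\end{enumerate}
\end{lemma}

\begin{proof}
Bounding operator norms by Frobenius norms shows that $\|v_l\|\le E$, that $W_O$ is $E$-Lipschitz, and that $\hat F$ is $M$-Lipschitz. It therefore suffices to prove $\|A_l(X)-A_l(X')\|\le E\alpha$ for every $l$, since then $|\hat H(X)-\hat H(X')|\le\epsilon$. Let $Y_l=\sum_t\lambda_lv_l/E$ and $Z_l=\sum_t\lambda_l$, evaluated on $X$, and let primes denote the same sums on $X'$. Since $\|Y_l'\|\le Z_l'$,
\begin{equation}\label{eq:ratio}
\frac{\|A_l(X)-A_l(X')\|}{E}\le\frac{\|Y_l-Y_l'\|+|Z_l-Z_l'|}{Z_l}.
\end{equation}

We prove (b) first. Go through the heads in order. For head $l$, maximize $\lambda_l$ over all tokens in $B_{[D]}$ and all positions not yet reserved. Call the maximizer the \emph{first anchor} and reserve its position. Let $\lambda_l^*$ be its weight and $B_{i_l}$ its basin. Next maximize $\lambda_l$ over tokens in the other basins and positions not yet reserved. This gives a \emph{second anchor}, of weight $\lambda_l^{**}\le\lambda_l^*$, in a basin $B_{i_l'}$. Reserve its position too. Call the head \emph{sharp} if $\lambda_l^{**}\le\alpha\lambda_l^*/(4T)$, and \emph{flat} otherwise.

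Let $j'$ be the number of flat heads. Let $I_0$ be $[D]$ with the indices $i_l$ of the sharp heads removed, so that $|I_0|\ge D-h+j'>j'$. Form a graph on $I_0$ with an edge $\{i_l,i_l'\}$ for each flat head that has both indices in $I_0$. Its average degree is less than $2$, so by Tur\'an's theorem it has an independent set $I$ with $|I|\ge|I_0|/3$. At each reserved position, prescribe the anchor token if it lies outside $B_I$, and $x^\circ$ otherwise. Each sharp head keeps its first anchor, and each flat head keeps at least one anchor.

If $j'\ge1$, put $j=j'$ and
\[
\phi_t(x)=\frac1{3h}\Bigl(\frac{\lambda_l(x,t)}{\lambda_l^*}\bigl(v_l(x,t)/E,\;1\bigr)\Bigr)_{l\text{ flat}} .
\]
Then $\|\phi_t\|\le\sqrt{2h}/(3h)\le1/2$. If $j'=0$, take $I=I_0$, $j=1$ and $\phi_t=0$; here $|I|\ge D-h\ge(D-h+1)/3$.

For a flat head, the numerator in \eqref{eq:ratio} is at most $6h\delta\lambda_l^*$ and the denominator is at least $\alpha\lambda_l^*/(4T)$. For a sharp head, every token at which $X$ and $X'$ differ has weight at most $\lambda_l^{**}$. So the numerator is at most $3T\lambda_l^{**}\le\alpha\lambda_l^*$, and the denominator is at least $\lambda_l^*$. In both cases the ratio is at most $\alpha$.

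For (a), choose first anchors only. Since $h<D$, some basin $B_i$ contains none of them. Take $I=\{i\}$, prescribe all the anchors, and include every head in $\phi_t$. The estimate for flat heads now applies to every head.
\end{proof}

The geometric lemmas hold in any dimension $N$ and for any $\zeta>0$. A \emph{path} is a continuous map $\gamma:[0,1]\to\R^N$ with $\gamma(0)=0$, and $\Gamma_t$ denotes the image of $\gamma_t$. For $Q\succ0$, let $\|w\|_Q=(w^\top Q^{-1}w)^{1/2}$ and $\Ell_Q=\{w:\|w\|_Q\le1\}$. For a nonempty compact set $\Gamma\subset\R^N$, define
\[
\mathcal C(\Gamma)=\conv\{ww^\top:w\in\Gamma\},\qquad V(\Gamma)=\max_{\Sigma\in\mathcal C(\Gamma)}\log\det(\Id+\zeta^{-2}\Sigma).
\]
The potential $V$ is monotone under inclusion. If $\Gamma$ lies in the unit ball, then
\begin{equation}\label{eq:cap}
0\le V(\Gamma)\le N\log(1+\zeta^{-2}).
\end{equation}

\begin{lemma}[Growth]\label{lem:grow}
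Let $Q\succeq\zeta^2\Id$ and $\Gamma\subseteq\Ell_Q$. If $\Gamma'\supseteq\Gamma$ contains a point $w$ with $\|w\|_Q\ge\theta>0$, then $V(\Gamma')\ge V(\Gamma)+\log\frac{\theta^2}{2eN}$.
\end{lemma}

\begin{proof}
Let $\Sigma$ attain $V(\Gamma)$, and put $A=\zeta^2\Id+\Sigma$. Since $\Sigma\preceq Q$, we have $A\preceq2Q$, and so $w^\top A^{-1}w\ge\theta^2/2$. The matrix $\Sigma'=(N\Sigma+ww^\top)/(N+1)$ belongs to $\mathcal C(\Gamma')$, and $\zeta^2\Id+\Sigma'\succeq\frac N{N+1}(A+ww^\top/N)$. The determinant of the right side is at least $e^{-1}(1+\theta^2/(2N))\det A$.
\end{proof}

\begin{lemma}[Balanced truncation]\label{lem:balance}
Let $\gamma_1,\dots,\gamma_m$ be paths, and let $r>0$. There are $\tau_t\in[0,1]$ and $\Sigma_t\in\mathcal C(\gamma_t[0,\tau_t])$ such that
\[
Q=\zeta^2\Id+\frac1r\sum_t\Sigma_t\qquad\text{and}\qquad \ell_t=\tr(Q^{-1}\Sigma_t)
\]
have the following properties. For every $t$, $\gamma_t[0,\tau_t]\subseteq\Ell_Q$ and $\ell_t\le1$. If $\ell_t<1$, then $\tau_t=1$. Finally, $\sum_t\ell_t<rN$.
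\end{lemma}

\begin{proof}
For $\tau\in[0,1]^m$, the set $\zeta^2\Id+r^{-1}\sum_t\mathcal C(\gamma_t[0,\tau_t])$ is compact and convex, and it is continuous in $\tau$ in the Hausdorff metric. The strictly concave function $\log\det$ has a unique maximizer $Q(\tau)$ on it, which is therefore continuous in $\tau$. Write $Q(\tau)=\zeta^2\Id+r^{-1}\sum_t\Sigma_t$. By first-order optimality, each $\Sigma_t$ maximizes $\tr(Q(\tau)^{-1}\Sigma)$ over $\Sigma\in\mathcal C(\gamma_t[0,\tau_t])$. Hence
\[
\ell_t(\tau):=\tr(Q(\tau)^{-1}\Sigma_t)=\max_{u\le\tau_t}\|\gamma_t(u)\|_{Q(\tau)}^2 ,
\]
and this is continuous in $\tau$.

Consider the self-map of $[0,1]^m$ whose $t$-th coordinate is $\tau_t+1-\ell_t(\tau)$, clipped to $[0,1]$. It has a fixed point by Brouwer's theorem. At that point, $\ell_t<1$ forces $\tau_t=1$. The inequality $\ell_t>1$ would force $\tau_t=0$ and hence $\ell_t=0$, so it cannot occur. The last assertion follows from $N=\zeta^2\tr Q^{-1}+r^{-1}\sum_t\ell_t$.
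\end{proof}

We use the following theorem of \citet{gurvits}. \emph{If $G_1,\dots,G_k$ are positive semidefinite $k\times k$ matrices of trace $1$ with sum $\Id$, then the coefficient of $x_1\cdots x_k$ in $\det(\sum_tx_tG_t)$ is at least $k!/k^k$.}

\begin{lemma}[A sum of large volume]\label{lem:volume}
Let $\gamma_1,\dots,\gamma_m$ be paths, with $N<m\le2N$. There are $Q\succeq\zeta^2\Id$, a set $J\subset[m]$ with $|J|\le N$, and a compact set $U\subseteq[0,\zeta]^N+\sum_{t\in J}\Gamma_t$ such that
\[
\Gamma_t\subseteq\Ell_Q\ \ (t\notin J),\qquad U\subseteq N\Ell_Q,\qquad \vol U\ge13^{-N}\sqrt{\det Q}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:balance} with $r=1$. For $i\in[N]$, add a path $\gamma_{m+i}(u)=u\zeta e_i$, with $\tau_{m+i}=1$, $\Sigma_{m+i}=\zeta^2e_ie_i^\top$ and $\ell_{m+i}=\tr(Q^{-1}\Sigma_{m+i})\le1$. These paths lie in $\Ell_Q$. With $k=m+N\le3N$, the matrices $\tilde\Sigma_t=Q^{-1/2}\Sigma_tQ^{-1/2}$, $t\in[k]$, have traces $\ell_t$ and sum $\Id_N$. Thus the block-diagonal matrices $G_t=\tilde\Sigma_t\oplus\frac{1-\ell_t}{m}\Id_m$ satisfy the hypotheses of Gurvits's theorem.

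For $J'\subseteq[k]$ of size $N$, let $\Delta(J')$ be the coefficient of $\prod_{t\in J'}x_t$ in $\det(\sum_tx_t\tilde\Sigma_t)$. The theorem gives
\[
\frac{m!}{m^m}\sum_{|J'|=N}\Delta(J')\prod_{t\notin J'}(1-\ell_t)\ge\frac{k!}{k^k}\ge e^{-k}.
\]
Some term of the sum is therefore at least $(2e)^{-k}\ge13^{-2N}$. For the corresponding $J'$ we have $\Delta(J')\ge13^{-2N}$, and $\ell_t<1$ for every $t\notin J'$. The latter gives $\tau_t=1$ and $\Gamma_t\subseteq\Ell_Q$ for these $t$.

The coefficient $\Delta(J')$ is multilinear in $(\Sigma_t)_{t\in J'}$. When $\Sigma_t=w_tw_t^\top$, it equals $(\det W)^2/\det Q$, where $W$ has columns $w_t$. So there are points $w_t=\gamma_t(u_t)$, with $u_t\le\tau_t$, for which $|\det W|\ge13^{-N}\sqrt{\det Q}$. Put $U=\sum_{t\in J'}\gamma_t[0,u_t]$ and $J=J'\cap[m]$.

Only the volume bound remains. Define $\bar\gamma_t(a+x)=aw_t+\gamma_t(xu_t)$ for $a\in\mathbb Z$ and $x\in[0,1]$. The continuous map $x\mapsto\sum_{t\in J'}\bar\gamma_t(x_t)$ of $\R^N$ differs from the invertible map $x\mapsto Wx$ by a bounded function. It is therefore onto, by Brouwer's theorem. This says that the translates of $U$ by the lattice $W\mathbb Z^N$ cover $\R^N$. Hence $\vol U\ge|\det W|$.
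\end{proof}

\paragraph{Descent through a basin.}
Given an integer $K\ge1$, let $z_i(k)=z_i+\rho(1-k/K)$. There is a continuous map $\eta_i:[0,K]\to B_i$ such that, for $k=0,\dots,K$,
\begin{equation}\label{eq:eta}
f_i(\eta_i(k))=z_i(k),\qquad f_i(\eta_i(u))\ge z_i(k)\ \text{ for all }u\le k .
\end{equation}
To see this, follow the segment from $x^{(i)}$ towards $x^\circ$ until $f_i$ first equals $z_i+\rho$. Reverse this piece, and parametrize it so that the value $z_i(k)$ is first reached at time $k$. For $i\in I$ and unreserved $t$, put
\[
\gamma_{t,i}(u)=\phi_t(\eta_i(u))-\phi_t(\eta_i(0)).
\]
This curve starts at $0$ and stays in the unit ball. We also use repeatedly that $f_i>z_i+\rho$ outside $B_i$.

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(1)]
Use Lemma~\ref{lem:reduce}(a), with $I=\{i\}$. Let $K=\lfloor\rho\mu/(3\epsilon)\rfloor\ge\rho\mu/(6\epsilon)$. For each $i'\ne i$, place $x^{(i')}$ at an unreserved position of $S_{i'}$, using distinct positions. At least $T_0$ positions of $S_i$ remain. Select $m=\min\{T_0,2N\}$ of them, label them $1,\dots,m$, and fill all other empty positions with $x^\circ$. Write $\gamma_t=\gamma_{t,i}$.

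For $u\in[0,K]^m$, let $X(u)$ have the token $\eta_i(u_t)$ at position $t$. Then $\bar z_{i'}(X(u))=z_{i'}$ for $i'\ne i$, and $\bar z_i(X(u))=\min_tf_i(\eta_i(u_t))$. Suppose some entry of $u$ equals an integer $k$, and all entries of $u'$ are at most $k-1$. By \eqref{eq:eta}, $|H(X(u))-H(X(u'))|\ge\mu\rho/K\ge3\epsilon$. Lemma~\ref{lem:reduce} then gives
\begin{equation}\label{eq:sep}
\Bigl\|\sum_t\gamma_t(u_t)-\sum_t\gamma_t(u_t')\Bigr\|>\delta .
\end{equation}

Let $p=m-N\in[N]$, $q=\lceil(300N)^{N/p}\rceil$ and $\Psi(a)=\sum_{t\le m}V(\gamma_t[0,a])$. We claim that $\Psi(a+pq)\ge\Psi(a)+1$ for every integer $a$ with $0\le a\le K-pq$.

Apply Lemma~\ref{lem:volume} to the curves $\gamma_t$ restricted to $[0,a]$, and choose distinct indices $s_1,\dots,s_p\in[m]\setminus J$. If some $\gamma_{s_b}[0,a+pq]$ leaves $4\sqrt N\,\Ell_Q$, then Lemma~\ref{lem:grow} gives an increase of $\log(8/e)>1$, as claimed. Suppose that none does. Then the $q^p$ sets
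\[
U+\sum_{b=1}^p\gamma_{s_b}(k_b),\qquad k_b\in a+(b-1)q+[q],
\]
all lie in $5N^{3/2}\Ell_Q$.

These sets are pairwise disjoint. Suppose those indexed by $(k_b)$ and $(k_b')$ meet. Let $b_0$ be the last index at which the two tuples differ, say with $k_{b_0}>k_{b_0}'$. Cancel the common terms with $b>b_0$, and give parameter $0$ to every curve that does not appear. We obtain $u$ and $u'$ with $u_{s_{b_0}}=k_{b_0}$ and $\max_tu_t'\le k_{b_0}-1$, whose sums differ by at most the diameter $\zeta\sqrt N\le\delta$ of $[0,\zeta]^N$. This contradicts \eqref{eq:sep}.

The unit ball has volume at most $(2\pi e/N)^{N/2}$. Comparing volumes gives
\[
q^p\,13^{-N}\le(5N^{3/2})^N(2\pi e/N)^{N/2}\le(21N)^N .
\]
This contradicts $q^p\ge(300N)^N$, and the claim follows.

By the claim and \eqref{eq:cap}, $\lfloor K/(pq)\rfloor\le2N^2\log(1+\zeta^{-2})$. With \eqref{eq:zeta}, this proves the bound with coefficient $1/(48N^2pq)$ in front of $\rho\mu/\epsilon$. We always have $pq\le N(300N)^N$. If $T_0\ge2N$, then $p=N$ and $pq=300N^2$.
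\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}\,(2)}

\paragraph{Proof Sketch.}
Lemma~\ref{lem:fill} shows that a sum of many curves covers a large ellipsoid, up to a small error. So the next level of a feature can either be imitated by earlier tokens or makes the potential grow. Many features cannot be imitated at once, because their errors would add. We can therefore keep advancing a feature that forces growth.

\begin{lemma}[Filling]\label{lem:fill}
Let $\gamma_1,\dots,\gamma_m$ be paths in $\R^N$, with $m\ge8N^2$. There are $s\in[m]$ and $Q\succeq\zeta^2\Id$ such that $\Gamma_s\subseteq\Ell_Q$, and every $y$ with $\|y\|_Q\le m/(2N)$ lies within Euclidean distance $m\zeta$ of $\sum_{t\ne s}(\Gamma_t\cup-\Gamma_t)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:balance} with $r=m/N\ge8N$. Since $\sum_t\ell_t<m$, some $s$ has $\ell_s<1$, and then $\Gamma_s\subseteq\Ell_Q$. Extend each $\gamma_t$ to an odd function on $[-\tau_t,\tau_t]$. Choose a finite symmetric set $\Omega_t\subseteq[-\tau_t,\tau_t]$ with $\Sigma_t\in\mathcal C(\gamma_t(\Omega_t))$, and let
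\[
Z=[-r\zeta,r\zeta]^N+\sum_{t\ne s}\conv\gamma_t(\Omega_t).
\]

\emph{The convex sum is large.} Let $g^\top Qg=1$, and put $b_t=\max_{u\in\Omega_t}g^\top\gamma_t(u)\in[0,1]$. Then $g^\top\Sigma_tg\le b_t^2\le b_t$ and $\zeta\|g\|\le1$. Therefore
\[
r=r\zeta^2\|g\|^2+\sum_tg^\top\Sigma_tg\le r\zeta\|g\|_1+1+\sum_{t\ne s}b_t=1+\max_{z\in Z}g^\top z .
\]
Comparing support functions gives $(r-1)\Ell_Q\subseteq Z$.

\emph{A continuous sparse representation.} Let $\Pi$ be the product of the cube $[-r\zeta,r\zeta]^N$ and the simplices of probability vectors $p_t$ on $\Omega_t$, for $t\ne s$. The linear map
\[
\pi(\xi,(p_t))=\xi+\sum_{t\ne s}\sum_{u\in\Omega_t}p_t(u)\gamma_t(u)
\]
sends $\Pi$ onto $Z$. Each edge of a fiber $\Pi\cap\pi^{-1}(z)$ has as its direction the intersection of $\ker\pi$ with the direction space of a face of $\Pi$. So only finitely many edge directions occur. Fix a linear functional that vanishes on none of them. It has a unique minimizer $\sigma(z)$ on each fiber, and $\sigma(z)$ is a vertex of that fiber.

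The fibers are Hausdorff-continuous in $z\in Z$, by the error bound of \citet{hoffman} for linear systems. Hence $\sigma$ is continuous. A fiber is cut out of $\Pi$ by $N$ equations, so its vertices lie in faces of $\Pi$ of dimension at most $N$. Consequently, at most $N$ of the vectors $p_t$ in $\sigma(z)=(\xi,(p_t))$ are not point masses.

\emph{From the convex sum to the curves.} Define the continuous map
\[
G(z)=\xi+\sum_{t\ne s}\gamma_t\Bigl(\sum_{u\in\Omega_t}p_t(u)\,u\Bigr).
\]
It differs from $z=\pi(\sigma(z))$ in at most $N$ summands, and all these summands lie in $\Ell_Q$. So $\|G(z)-z\|_Q\le2N$. If $\|y\|_Q\le r/2$, then $y+2N\Ell_Q\subseteq(r-1)\Ell_Q\subseteq Z$, and $z\mapsto y+z-G(z)$ maps $y+2N\Ell_Q$ into itself. A fixed point satisfies $G(z)=y$. Finally, $\|\xi\|\le r\zeta\sqrt N\le m\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(2)]
Use Lemma~\ref{lem:reduce}(b), and work in dimension $N'=(n+1)j\le N$. Put
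\[
q=\lceil|I|/2\rceil,\qquad K=\Bigl\lfloor\frac{q\rho\mu}{3\epsilon}\Bigr\rfloor\ge\frac{q\rho\mu}{6\epsilon},\qquad m=\Bigl\lfloor\frac T{16D}\Bigr\rfloor .
\]
Since $T\ge(12DN)^2$ and $N\ge2$, we have $m\ge8N^2$, $m\ge\sqrt T$ and $3D\le T/16$. Choose distinct unreserved positions $t_i^*\in S_i$ for $i\in[D]$, and call the other unreserved positions \emph{free}. Each $S_i$ has at least $T/4-3D$ free positions.

A \emph{state} is a vector $k\in\{0,\dots,K\}^I$. A feature $i\in I$ is \emph{unfinished} if $k_i<K$. For free $t$, the set
\[
\Gamma_t(k)=\bigcup_{i\in I}\gamma_{t,i}[0,k_i]
\]
is the image of a path, since all its pieces start at $0$. Let $\Psi(k)=\sum_{t\text{ free}}V(\Gamma_t(k))$. A \emph{collision} for an unfinished feature $i$ is a set $R\subseteq S_i$ of $m$ free positions such that, for some $s\in R$, the point $\gamma_{s,i}(k_i+1)$ lies within distance $m\zeta$ of $\sum_{t\in R\setminus\{s\}}(\Gamma_t(k)\cup-\Gamma_t(k))$.

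\emph{Step 1: in no state do $q$ distinct features have pairwise disjoint collisions.}
Suppose they do. A collision $R$ for $i$ yields two ways of filling the positions in $R$, which we call new and old. At $s$, the new filling has $\eta_i(k_i+1)$ and the old one has $\eta_i(0)$. Each other $t\in R$ contributes a summand $\pm\gamma_{t,i'}(u)$ with $u\le k_{i'}$. There the two fillings have the tokens $\eta_{i'}(0)$ and $\eta_{i'}(u)$, ordered so that $\phi_t(\text{old})-\phi_t(\text{new})$ equals that summand. The sums of $\phi_t$ over the two fillings then differ by at most $m\zeta$.

We build sequences $X$ and $X'$. The derivative $\partial_iF_0$ has constant sign on the box $\prod_{i'}[z_{i'},z_{i'}+\rho]$. On the collision for $i$, give $X$ the new filling if this sign is negative, and the old filling otherwise. Give $X'$ the other filling. In both sequences, put the prescribed tokens at the reserved positions. At $t_i^*$, put $\eta_i(k_i)$ if $i\in I$, and $x^{(i)}$ if $i\notin I$. Put $x^\circ$ everywhere else.

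By \eqref{eq:eta} and the disjointness of the basins, each of the $q$ chosen features has $\bar z_i=z_i(k_i+1)$ in the sequence that received its new filling, and $\bar z_i=z_i(k_i)$ in the other. Every other feature has the same value in both sequences, namely $z_i(k_i)$ if $i\in I$ and $z_i$ otherwise. The choice of signs gives
\[
H(X)-H(X')\ge q\mu\rho/K\ge3\epsilon .
\]
But the pooled sums differ by at most $qm\zeta\le\delta$. This contradicts Lemma~\ref{lem:reduce}.

\emph{Step 2: if at least $q$ features are unfinished, then some unfinished $i$ satisfies $\Psi(k+e_i)\ge\Psi(k)+\frac1{32}T\log T$.}
Take a maximal family of pairwise disjoint collisions for distinct features. By Step 1 it has fewer than $q$ members, so some unfinished $i$ is not represented in it. Let $S$ be the set of free positions of $S_i$ that the family does not use. By maximality, $S$ contains no collision for $i$.

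Let $R$ be any $m$-element subset of $S$. Lemma~\ref{lem:fill}, applied to the sets $\Gamma_t(k)$ for $t\in R$, gives $s\in R$ and $Q$ with $\Gamma_s(k)\subseteq\Ell_Q$. Since $R$ is not a collision, $\|\gamma_{s,i}(k_i+1)\|_Q>m/(2N')$. By Lemma~\ref{lem:grow} and $m\ge8N'^2$,
\[
V(\Gamma_s(k+e_i))-V(\Gamma_s(k))\ge\log\frac{m^2}{8eN'^3}\ge\frac12\log m\ge\frac14\log T .
\]
As $R$ was arbitrary, fewer than $m$ positions of $S$ fail to gain this much. So at least $T/4-3D-qm\ge T/8$ positions gain it, and no position loses.

\emph{Step 3: conclusion.}
Start at $k=0$ and apply Step 2 for as long as possible. At the end, at least $|I|-q+1\ge q$ features have reached $K$, so at least $qK$ steps were taken. By \eqref{eq:cap},
\[
\frac{qK}{32}\,T\log T\le TN'\log(1+\zeta^{-2}).
\]
Now $q\ge(D-h+j)/6$ and $N'\le2nj$. Also $(D-h+j)^2/j\ge D(D-h)/h$, because $(D-h+j)/j\ge D/h$. Hence $\log(1+\zeta^{-2})\ge\rho\mu\kappa/13824$, and \eqref{eq:zeta} completes the proof.
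\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}\,(3)}

\paragraph{Proof Sketch.}
We approximate $H$ by an expectation over randomly rounded minima. The rounding probabilities are exponentials of pooled coordinates, so each term of the expectation depends on only two affine forms. A standard estimate for shallow networks then finishes the construction.

\begin{lemma}[Shallow networks]\label{lem:shallow}
For each $k$ there is a constant $C_k$ with the following property. Let $g:[0,1]^k\to\R$ have supremum norm and Lipschitz constant at most $\Lambda\ge2$, and let $0<\epsilon\le1$. Then $g$ is within $\epsilon$ of a two-layer ReLU network whose width and weights are at most $(\Lambda/\epsilon)^{C_k}$.

Moreover, a two-layer ReLU network of width $w$ with weights in $[-W,W]$, $W\ge1$, equals one of width at most $(w+1)\lceil W\rceil^2$ with weights in $[-1,1]$.
\end{lemma}

\begin{proof}
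Extend $g$ to be even and $2$-periodic in each variable, and convolve it with the product Fej\'er kernel of order $r$. The error is $O(k\Lambda\log r/r)$, which is at most $\epsilon/2$ for some $r$ polynomial in $\Lambda/\epsilon$. The result is a sum of at most $(2r+1)^k$ terms $c_\omega\cos(\pi\omega^\top x)$, with $|c_\omega|\le\Lambda$ and $\|\omega\|_\infty\le r$. Replace the cosine on $[-\pi kr,\pi kr]$ by its piecewise linear interpolant with mesh $\epsilon/(2\Lambda(2r+1)^k)$.

For the second claim, treat the output bias as a constant neuron. Divide the inner and the outer weights of each neuron by $\lceil W\rceil$, and repeat the neuron $\lceil W\rceil^2$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(3)]
Call a quantity \emph{polynomial} if it is at most $(TE/\epsilon)^{C_H}$, where $C_H$ may grow from line to line. Put
\[
j=\min\{h,D-h\},\quad D'=D-h+j,\quad p=\lfloor nj/D'\rfloor,\quad K=\lceil32LD'/\epsilon\rceil,\quad w=\lceil K/p\rceil .
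\]
If $j=h$, then $D'=D\le nj$. Otherwise $D'=2j$, and $n\ge2$ because $nh\ge D>h$. In both cases $p\ge1$ and $D'^2/j\le4D(D-h)/h$. Using $p\ge nj/(2D')$, we obtain
\begin{equation}\label{eq:w}
w\log T\le256L\kappa+2\log T .
\end{equation}

\emph{Step 1: the component functions.}
By Lemma~\ref{lem:shallow}, there are two-layer ReLU networks $\tilde f_i$ and $\tilde F_0$, of polynomial width and weights, with $|\tilde f_i-f_i|\le\epsilon/(8DL)$ and $|\tilde F_0-F_0|\le\epsilon/8$. By starting from a smaller error and shrinking the output affinely, we may assume $0\le\tilde f_i\le1$. Let
\[
g_i(x,t)=\tilde f_i(x)+\mathbf 1[t\notin S_i],\qquad \tilde z_i=\min_{t\in[T]}g_i(x(t),t)\in[0,1].
\]
The indicator is a piecewise linear function of $t$ with $O(T)$ pieces. We have $|F_0(\tilde z)-H(X)|\le\epsilon/8$.

\emph{Step 2: random rounding.}
For $i\le D'$, let $Z_i=\sum_tT^{-Kg_i(x(t),t)}$, so that $K\tilde z_i-1\le-\log_TZ_i\le K\tilde z_i$. Let the $\xi_i$ be independent standard exponential variables, and let $\nu_i$ be $\lfloor\log_T(\xi_i/Z_i)\rfloor$ clipped to $[0,K]$. Since $\mathbb E|\log\xi_i|\le1+1/e\le2\log2$, we have $\mathbb E|\nu_i-K\tilde z_i|\le4$. The tail probabilities $\chi_{i,a}=\Pr[\nu_i\ge a]$ are
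\[
\chi_{i,0}=1,\qquad \chi_{i,a}=\exp(-T^aZ_i)\quad(1\le a\le K),\qquad \chi_{i,K+1}=0 .
\]
Write $\tilde z'=(\tilde z_{D'+1},\dots,\tilde z_D)$, which has $h-j$ entries. Then
\begin{equation}\label{eq:G}
\mathbb E\,\tilde F_0(\nu/K,\tilde z')=\sum_{a\in\{0,\dots,K\}^{D'}}\tilde F_0(a/K,\tilde z')\prod_{i\le D'}(\chi_{i,a_i}-\chi_{i,a_i+1}).
\end{equation}
This is within $\epsilon/8+4LD'/K\le\epsilon/4$ of $F_0(\tilde z)$, and hence within $3\epsilon/8$ of $H(X)$.

\emph{Step 3: bands.}
Let $R\ge2$ be a polynomial quantity, fixed below, and put $\Lambda=RT^{w+1}$. For $b=0,\dots,p-1$, the function $y\mapsto\min\{1,T^{bw-Ky}/R\}$ is $K\log T$-Lipschitz on $[0,2]$. Let $\psi_b$ be a piecewise linear interpolant of it with error at most $1/(R\Lambda)$. It needs $\Lambda$ times a polynomial number of pieces. Define
\[
u_{i,b}=\frac1T\sum_t\psi_b(g_i(x(t),t))\in[0,1].
\]
For $1\le a\le K$, choose $b$ with $bw<a\le(b+1)w$, and set $y_{i,a}=RT^{1+a-bw}u_{i,b}\in[0,\Lambda]$. Then $y_{i,a}$ is within $1/R$ of
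\[
\sum_t\min\bigl\{RT^{a-bw},\,T^{a-Kg_i(x(t),t)}\bigr\}.
\]
Either this sum equals $T^aZ_i$, or both it and $T^aZ_i$ are at least $R$. So $|e^{-y_{i,a}}-\chi_{i,a}|\le1/R+e^{-R}\le2/R$.

Replace $\chi_{i,a}$ by $e^{-y_{i,a}}$ in \eqref{eq:G}, for $1\le a\le K$. All factors in the products stay in $[-1,1]$, so the sum changes by at most $4D'(K+1)^{D'}\|\tilde F_0\|_\infty/R$. We fix a polynomial $R$ that makes this at most $\epsilon/8$. The total error is now at most $\epsilon/2$.

\emph{Step 4: the feed-forward block.}
Expand the products, and expand $\tilde F_0$ into its neurons. The resulting function of $(u,\tilde z')$ is a sum of polynomially many terms $c'e^{-y}\ReLU(y')$. Here $y\in[0,D\Lambda]$ is a sum of at most $D'$ of the linear forms $y_{i,a}$, and $y'$ is affine in $\tilde z'$. The number $c'$ and the coefficients of $y'$ are polynomially bounded.

Rescale $(y,y')$ to $[0,1]^2$, and apply Lemma~\ref{lem:shallow} with $k=2$ to each term. We obtain a two-layer ReLU network in $(u,\tilde z')$ with additional error at most $\epsilon/8$. Its width and weights are at most $\Lambda^{C}$ times a polynomial. The exponent $C$ is absolute because $k=2$.

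\emph{Step 5: the attention layer.}
The encoder writes the $pD'\le nj$ numbers $\psi_b(g_i(x,t))$, $i\le D'$, into the coordinates of the first $j$ heads. It writes each $g_i(x,t)$, $i>D'$, into one coordinate of a separate remaining head. It sets unused coordinates to zero and divides everything by $2\sqrt E$. This is a three-layer ReLU network with $\|P\|\le1$, of size $\Lambda$ times a polynomial.

Take $\hat c_0=e_1$ and $W_O=\Id$, and let $W_{V,l}$ project onto the coordinates of head $l$. The first $j$ heads have $W_{Q,l}=W_{K,l}=0$, so they return the numbers $u_{i,b}/(2\sqrt E)$. A head whose feature $g_i$ sits in coordinate $o$ has $W_{Q,l}=e_1e_1^\top$ and $W_{K,l}=-e_1e_o^\top$. As $\beta\to\infty$, its output in that coordinate tends to $\tilde z_i/(2\sqrt E)$, uniformly in $X$. The network of Step 4 is Lipschitz, so a large finite $\beta$ adds at most $\epsilon/8$ to the error.

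Absorb the shift $\hat c_0$ and the factor $2\sqrt E$ into the first layer of that network. Then bring its weights into $[-1,1]$ by Lemma~\ref{lem:shallow}. The model satisfies Assumption~\ref{as:model} and has error at most $3\epsilon/4$. Its size satisfies $\log M\le Cw\log T+C_H\log(TE/\epsilon)$, and \eqref{eq:w} completes the proof.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor} and Proposition~\ref{prop}}

\begin{proof}[Proof of Corollary~\ref{cor}]
The first claim combines parts (1) and (3) of Theorem~\ref{thm:main}. For the second, $nh\le T$, so the additive terms in parts (2) and (3) are $O(\log T\cdot\log(2/\epsilon))$. As $\epsilon\to0$ this is $o(\kappa)$, uniformly in $T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
In both parts every head attends uniformly, so $\hat F$ receives the average of the embedded tokens.

(a) Let $P(x,t)=e_t\otimes x/\sqrt d$, padded with zeros. This is a ReLU network, with coordinates $\ReLU(x_o-|t-s|)/\sqrt d$ for $s\in[T]$ and $o\in[d]$. The average is $X/(T\sqrt d)$. Since $H$ is Lipschitz, Lemma~\ref{lem:shallow} applies with $k=Td$.

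(b) Let $K=\lceil4DL/\epsilon\rceil$. For $i\le D$, let the $i$-th coordinate of $P(x,t)$ be $\lfloor Kf_i(x)\rfloor(K+1)^{-t}/\sqrt D$, and set the other coordinates to zero. The average determines every digit $\lfloor Kf_i(x(t))\rfloor$, and therefore determines $H(X)$ to within $\epsilon/4$. Distinct averages are at least $(K+1)^{-T}/(T\sqrt D)$ apart. So the decoding map, defined on a finite set, extends to a function on $[0,1]^D$ whose supremum norm and Lipschitz constant are $\epsilon^{-O(1)}$. Apply Lemma~\ref{lem:shallow} with $k=D$.
\end{proof}

\end{document}
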